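# Two-sided error bounds from the singular values of scalar Loewner matrices and their consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper relates the singular values of the Loewner matrix to the error of best rational approximation. The data are arbitrary scalar values at $N=2m$ distinct complex points, and errors are measured in the maximum norm on these points. We show that the points can always be split into two halves, without looking at the values, with the following property. For every $n<m$, the $(n+1)$st singular value times the diameter of the point set equals the best error at degree $n$, up to a factor polynomial in $N$ and in the ratio of diameter to minimal separation. On a line or a circle, interlacing is such a partition. For an arbitrary partition into halves, the worst-case loss is the square root of the condition number of the Cauchy matrix of the left and right points, up to factors of the same kind. Two consequences follow for the good partitions, again up to such factors. First, the structured and unstructured backward errors of each pole agree. Second, the truncated pencil built from noisy samples of a strictly proper system of order $n\le m$ locates its poles as accurately as any method can at a polynomially larger noise level. The poles may be clustered or multiple.

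**Keywords:** Loewner matrix, rational approximation, data partitioning, error bounds, pseudospectra, sensitivity analysis.

## 1 Introduction

A linear dynamical system is often known only through finitely many samples of its transfer function. One then wants to know how small a model can reproduce the samples to a given accuracy, and how far its poles can be trusted.

The Loewner framework [2, 13] approaches both questions through one matrix pencil. The sample points are split into a left and a right set, and the divided differences between the two sets form the Loewner matrix $\mathbb L$. For sufficiently many exact samples of a rational function, the rank of $\mathbb L$ is its degree. For other data, the order is chosen from the decay of the singular values of $\mathbb L$, and the poles are computed from the truncated pencil.

For infinite Hankel matrices, the corresponding practice is justified by the theorem of Adamjan, Arov and Kreĭn [1]. A finite analogue for positive semidefinite Hankel matrices, at the level of decay rates, is given in [10]. For Loewner matrices the partition is an obstacle. If the left and right points lie in disjoint intervals, the singular values decay geometrically whatever the data are [3]. A small singular value then need not signal a good model of low order.

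The partition also affects the poles. Zhang, Gosea and Antoulas [17] use a factorization of the pencil to define an unstructured sensitivity $\rho$ and a structured sensitivity $\eta$. In one of their examples, changing the partition multiplies $\rho$ by about $10^5$ and leaves $\eta$ unchanged. They leave open the choice of the points and of their partition, the case of redundant data, and the case of multiple poles. Embree and Ioniță [6] suggest making the product of the distances between left and right points small, and ask how structured and unstructured pseudospectra compare. The partition problem is also raised in [5, 11] and discussed from a practical standpoint in [4].

We prove that a local minimizer of this product always works for scalar data. Let $E_n(f)$ be the best error at degree $n$ on $N=2m$ distinct points with diameter $D$ and minimal separation $\delta$. For such a partition, for all data $f$ and all $n<m$,

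$$
\frac{1}{2\chi}\,D\,\sigma_{n+1}(\mathbb L)\;\le\;E_n(f)\;\le\;3\chi N\sqrt{2n+2}\;D\,\sigma_{n+1}(\mathbb L),
\tag{1}
$$

where $\chi\le ND/\delta$ depends only on the points. The degree is exactly $n$, and no smoothness of the data or gap in the singular values is assumed. The lower bound is elementary. We know of no earlier upper bound of this kind, even for interlaced real points.

We also determine the worst-case loss of every other partition, and show that some dependence on the geometry is unavoidable. Applied to $(z-\zeta)f(z)$, the bound (1) yields the results on poles. Throughout, "polynomial" means polynomial in $N$ and $D/\delta$.

Several tools come from earlier work. The equivalence of Loewner and Hankel matrices is due to Fiedler [7]. For real points, the weighted form of Section 2.2 and the orthogonality of the scaled Cauchy matrix appear in the analysis of the Remez algorithm in [8, Section 4]. Section 3.1 combines a singular vector argument in the manner of [1, 14], maximal volume submatrices [9], the weighted least squares dual studied in [16], and Gaussian rounding [12]. The step that connects these tools to a single Loewner matrix is Lemma 3.2. It splits a polynomial into two factors of comparable size, an idea known for entire functions from Yulmukhametov's work [15].

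Section 2 introduces the good partitions and a factorization that separates the partition from the data. Section 3 proves the two-sided bound and its converse. Section 4 treats the poles. Section 5 contains examples, and Section 6 concludes.

## 2 The Loewner matrix and the partition of the points

Let $Z\subset\mathbb C$ consist of $N=2m$ distinct points. For $f:Z\to\mathbb C$, put $\|f\|=\max_Z|f|$. Vectors and matrices carry the Euclidean and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. With $\mathcal P_n$ the complex polynomials of degree at most $n$, define

$$
E_n(f)=\inf\{\|f-\nu/d\|:\ \nu,d\in\mathcal P_n,\ d\text{ has no zero in }Z\}.
$$

The geometry enters through the diameter $D$, the minimal separation $\delta$, and

$$
S=\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}\frac1{|z-z'|},\qquad \chi=DS .
$$

We have $1/\delta\le S\le N/\delta$, so $1\le\chi\le ND/\delta$. For equispaced points on a segment, $\chi\le2N(1+\ln N)$.

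A *partition* is a splitting of $Z$ into $\mu=\{\mu_1,\dots,\mu_m\}$ and $\lambda=\{\lambda_1,\dots,\lambda_m\}$. Its Cauchy matrix $\mathcal C=\mathcal C_{\mu,\lambda}$ has entries $1/(\mu_i-\lambda_j)$. The Loewner and shifted Loewner matrices are

$$
\mathbb L(f)=\operatorname{diag}(f(\mu_i))\,\mathcal C-\mathcal C\operatorname{diag}(f(\lambda_j)),\qquad \mathbb L_s(f)=\mathbb L(zf).
\tag{2}
$$

The absolute row and column sums of $\mathcal C$ are at most $S$, so $\|\mathcal C\|\le S$. For $\nu,d\in\mathcal P_n$, the quotient $(\nu(x)d(y)-d(x)\nu(y))/(x-y)$ is a polynomial of degree less than $n$ in $x$. Hence

$$
\|\mathbb L(f)\|\le2S\|f\|,\qquad \operatorname{rank}\mathbb L(\nu/d)\le n .
\tag{3}
$$

We use two identities from [17, Lemmas 2.1 and 3.1]. Let $H(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$ be a minimal realization of order $n$ with no pole in $Z$. Then there are $\mathcal K_L\in\mathbb C^{m\times n}$ and $\mathcal K_R\in\mathbb C^{n\times m}$ such that, for all $\zeta$,

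$$
\mathbb L_s(H)-\zeta\mathbb L(H)=\mathcal K_L(\zeta\mathbf I-\mathbf A)\mathcal K_R .
\tag{4}
$$

If $H=\sum_i\gamma_i/(z-\pi_i)$ has simple poles, then, with $\boldsymbol\Gamma=\operatorname{diag}(\gamma_i)$ and $\boldsymbol\Pi=\operatorname{diag}(\pi_i)$,

$$
\mathbb L_s(H)-\zeta\mathbb L(H)=\mathcal C_{\mu,\pi}\,\boldsymbol\Gamma(\zeta\mathbf I-\boldsymbol\Pi)\,\mathcal C_{\lambda,\pi}^T .
\tag{5}
$$

The two Cauchy matrices in (5) have full column rank when $n\le m$.

### 2.1 Neutral partitions

For a finite set $A$, write $\omega_A(z)=\prod_{a\in A}(z-a)$. To a partition we attach the numbers

$$
\alpha_i=\frac{\omega_\lambda(\mu_i)}{\omega_\mu'(\mu_i)},\qquad
\beta_j=\frac{\omega_\mu(\lambda_j)}{\omega_\lambda'(\lambda_j)},\qquad
\vartheta=\max_{i,j}|\alpha_i\beta_j|^{1/2}.
$$

With $\mathbf D_\alpha=\operatorname{diag}(|\alpha_i|^{1/2})$ and $\mathbf D_\beta=\operatorname{diag}(|\beta_j|^{1/2})$, define the scaled matrices

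$$
\mathbf Q=\mathbf D_\alpha\,\mathcal C\,\mathbf D_\beta,\qquad \widetilde{\mathbb L}(f)=\mathbf D_\alpha\,\mathbb L(f)\,\mathbf D_\beta .
$$

**Definition 2.1.** A partition is *$\tau$-neutral* if $|\mathbf Q_{ij}|\le\tau$ for all $i,j$. It is *neutral* if this holds with $\tau=1$.

A $\tau$-neutral partition has $\vartheta\le\tau D$ and $\|\mathbf Q\|\le\tau m$.

**Lemma 2.1.**

1. Exchanging $\mu_i$ and $\lambda_j$ divides $\Phi=\prod_{k,l}|\mu_k-\lambda_l|$ by $|\mathbf Q_{ij}|^2$. Thus every set of an even number of points has a neutral partition. A $2$-neutral partition is reached from any start by at most $m^2\log_4(D/\delta)$ exchanges.
2. If $Z$ lies on a line or a circle and the left and right points alternate, then $\mathbf Q$ is unitary. In particular, the partition is neutral.
3. For every partition, the condition number of $\mathcal C$ satisfies $\vartheta/D\le\kappa(\mathcal C)^{1/2}\le\chi\vartheta/D$.

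*Proof.* The exchange replaces the factors $|\omega_\lambda(\mu_i)\omega_\mu(\lambda_j)|/|\mu_i-\lambda_j|^2$ of $\Phi$ by $|\omega_\mu'(\mu_i)\omega_\lambda'(\lambda_j)|$ and keeps all others. The quotient is $|\mathbf Q_{ij}|^2$. A partition is therefore neutral exactly when no exchange lowers $\Phi$, and a minimizer of $\Phi$ has this property. An exchange with $|\mathbf Q_{ij}|>2$ divides $\Phi$ by more than $4$, while $\delta^{m^2}\le\Phi\le D^{m^2}$. This proves part 1.

Next, the function $\omega_\mu/\omega_\lambda=1+\sum_j\beta_j/(z-\lambda_j)$ vanishes at $\mu_i$ and has derivative $1/\alpha_i$ there. Its divided differences at $\mu_i,\mu_k$ give

$$
\mathcal C\operatorname{diag}(\beta_j)\,\mathcal C^T=-\operatorname{diag}(1/\alpha_i).
\tag{6}
$$

For alternating real points, the $\beta_j$ have one sign, so (6) says that $\mathbf Q$ is orthogonal.

A Möbius map $\varphi$ with no pole in $Z$ satisfies $\varphi(x)-\varphi(y)=(x-y)u(x)u(y)$ for a function $u$ without zeros in $Z$. It multiplies $\alpha_i$ by $c\,u(\mu_i)^2$ and $\beta_j$ by $c^{-1}u(\lambda_j)^2$, where $c=\prod_j u(\lambda_j)/\prod_i u(\mu_i)$. It therefore changes $\mathbf Q$ only by diagonal unitary factors. This proves part 2.

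Finally, (6) gives $\mathcal C^{-1}=-\operatorname{diag}(\beta_j)\,\mathcal C^T\operatorname{diag}(\alpha_i)$. Hence $\vartheta^2/D\le\|\mathcal C^{-1}\|\le\vartheta^2S$. Part 3 follows from $1/D\le\|\mathcal C\|\le S$. ∎

### 2.2 A factorization that separates the partition from the data

Let $T\subseteq Z$ have $2n+2$ points. On $\mathcal P_n$, define a Hilbert norm and a symmetric bilinear form by

$$
\|p\|_T^2=\sum_{t\in T}\frac{|p(t)|^2}{|\omega_T'(t)|},\qquad
\mathcal H_T[f](p,q)=\sum_{t\in T}\frac{f(t)p(t)q(t)}{\omega_T'(t)} .
$$

Neither involves a partition. The singular values of $\mathcal H_T=\mathcal H_T[f]$ are those of its matrix in an orthonormal basis. They are at most $\|f\|$. Since the residues of $pq/\omega_T$ sum to zero,

$$
\sum_{t\in T}\frac{p(t)q(t)}{\omega_T'(t)}=0\qquad(p,q\in\mathcal P_n).
\tag{7}
$$

For $p,q\in\mathcal P_{m-1}$, let $\mathbf x(p)$ and $\mathbf y(q)$ be the vectors with entries $p(\mu_i)/\omega_\mu'(\mu_i)$ and $q(\lambda_j)/\omega_\lambda'(\lambda_j)$.

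**Lemma 2.2.** For every partition, $\mathbf x$ and $\mathbf y$ are linear bijections from $\mathcal P_{m-1}$ onto $\mathbb C^m$, and

$$
\mathcal H_Z[f](p,q)=\mathbf x(p)^T\,\mathbb L(f)\,\mathbf y(q).
\tag{8}
$$

Consequently, $\sigma_k(\mathcal H_Z)\le\sigma_k(\widetilde{\mathbb L})\le\vartheta\,\sigma_k(\mathbb L)$ for $1\le k\le m$.

*Proof.* The vectors $\mathbf x(p)$ and $\mathbf y(q)$ are the coordinates in the Lagrange bases $\omega_\mu/(z-\mu_i)$ and $\omega_\lambda/(z-\lambda_j)$. The product of two such basis elements, divided by $\omega_Z$, is $1/((z-\mu_i)(z-\lambda_j))$. Its residues at $\mu_i$ and $\lambda_j$ are $\pm1/(\mu_i-\lambda_j)$, which gives (8). Moreover,

$$
|\mathbf x(p)_i|^2=|\alpha_i|\frac{|p(\mu_i)|^2}{|\omega_Z'(\mu_i)|},\qquad
|\mathbf y(q)_j|^2=|\beta_j|\frac{|q(\lambda_j)|^2}{|\omega_Z'(\lambda_j)|}.
\tag{9}
$$

Thus $\mathbf D_\alpha^{-1}\mathbf x$ and $\mathbf D_\beta^{-1}\mathbf y$ are contractions, which gives the first inequality. The second follows from $\|\mathbf D_\alpha\|\|\mathbf D_\beta\|=\vartheta$. ∎

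## 3 The singular values and their relation to best approximation

Fix $0\le n<m$. We first show that some subset of $2n+2$ points detects the error $E_n(f)$. This subset depends on $f$, and it may even consist only of left points. We then show that the one form $\mathcal H_Z$ dominates the forms of all such subsets.

### 3.1 Reduction to $2n+2$ points

**Lemma 3.1.** Let $\sigma$ be the maximum of $\sigma_{n+1}(\mathcal H_T[f])$ over all $T\subseteq Z$ with $2n+2$ points. Then

$$
E_n(f)\le N\sqrt{2n+2}\;\sigma .
$$

*Proof.* Put $k=2n+2$ and $\tau=\sqrt{kN}\,\sigma$. For a pair $(\nu,d)\in\mathcal P_n^2$, write $e=fd-\nu$.

*Step 1. For each $T$, there is a nonzero pair with $|e|\le\sigma|d|$ on $T$.*

The matrix of $\mathcal H_T$ is complex symmetric. Let $\sigma_T\le\sigma$ be its smallest singular value. Takagi's factorization gives $d\ne0$ such that

$$
\mathcal H_T(q,d)=\sigma_T\sum_{t\in T}\frac{q(t)\overline{d(t)}}{|\omega_T'(t)|}\qquad(q\in\mathcal P_n).
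$$

So $g=fd-\sigma_T\,\bar d\,\omega_T'/|\omega_T'|$ satisfies $\sum_T gq/\omega_T'=0$ for all $q\in\mathcal P_n$. The functions on $T$ with this property form a space of dimension $n+1$. By (7), that space is $\mathcal P_n$. Take $\nu=g$.

*Step 2. For any weights $w_z>0$, there is a nonzero pair with $\sum_Zw_z|e(z)|^2\le\tau^2\sum_Zw_z|d(z)|^2$.*

The vectors $(\sqrt{w_z}\,e(z))_{z\in Z}$ span a space of dimension at most $k$. Choose an $N\times k$ matrix of rank $k$ whose range contains this space. Let $T$ index $k$ rows whose determinant has the largest modulus. By Cramer's rule, every row is a combination of these rows with coefficients of modulus at most one. Hence, for every pair and every $z\in Z$,

$$
w_z|e(z)|^2\le k\sum_{t\in T}w_t|e(t)|^2 .
$$

Apply this to the pair that Step 1 gives for $T$, and sum over $z$.

*Step 3. For every $s>N$, there is a nonzero pair with $|e|\le\sqrt s\,\tau|d|$ on $Z$.*

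Let $\mathbf F_z$ be the matrix of the Hermitian form $|e(z)|^2-\tau^2|d(z)|^2$ on $\mathcal P_n^2\cong\mathbb C^k$. By Step 2 and continuity, $\sum_z w_z\mathbf F_z$ has a nonpositive eigenvalue for every probability vector $w$. The minimax theorem therefore gives a positive semidefinite matrix $\mathbf W$ of trace one with $\operatorname{tr}(\mathbf W\mathbf F_z)\le0$ for all $z$.

Draw $(\nu,d)$ from the centered circular complex Gaussian distribution with covariance $\mathbf W$. The pair is almost surely nonzero, and $\mathbb E|e(z)|^2\le\tau^2\,\mathbb E|d(z)|^2$ for each $z$.

If $\mathbb E|d(z)|^2=0$, then $e(z)=0$ almost surely. Otherwise we can write $e(z)=c_1d(z)+c_2\xi$, where $\xi$ is an independent copy of $d(z)$ and $|c_1|^2+|c_2|^2\le\tau^2$. Then

$$
|e(z)|^2\le\tau^2\big(|d(z)|^2+|\xi|^2\big).
$$

The ratio $|d(z)|^2/(|d(z)|^2+|\xi|^2)$ is uniformly distributed on $[0,1]$. So the required inequality fails at $z$ with probability at most $1/s$. Since $N/s<1$, it holds at all points with positive probability.

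*Step 4. Removing the zeros of $d$ in $Z$.*

In the pair from Step 3, $\nu$ vanishes at every zero of $d$ in $Z$. Since $N>n$, this rules out $d\equiv0$. So $d$ has at most $n$ zeros in $Z$. Let $\nu_1\in\mathcal P_n$ interpolate $f$ at these zeros.

For small $\epsilon\neq0$, the quotient $(\nu+\epsilon\nu_1)/(d+\epsilon)$ is admissible in the definition of $E_n$. It equals $f$ at the zeros of $d$ in $Z$, and tends to $\nu/d$ at the other points as $\epsilon\to0$. Thus $E_n(f)\le\sqrt s\,\tau$. Let $s\downarrow N$. ∎

### 3.2 Passing from a subset to all the points

Let $T\subseteq Z$ have $2n+2$ points. Split $Z\setminus T$ into sets $A$ and $B$ of equal size. This splitting need not be related to $\mu$ and $\lambda$. Write

$$
R=\frac{\omega_A}{\omega_B}=1+\sum_{y\in B}\frac{b_y}{z-y},\qquad
J(A,B)=1+2\max_{t\in T}\sum_{y\in B}\frac{|b_y|}{|y-t|}.
\tag{10}
$$

**Lemma 3.2.** For every such splitting and all data $f$,

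$$
\sigma_{n+1}(\mathcal H_T)\le\sqrt{J(A,B)J(B,A)}\;\sigma_{n+1}(\mathcal H_Z).
$$

The splitting can be chosen so that the square root is at most $3\chi$.

*Proof.* If $T=Z$, there is nothing to prove. Otherwise, multiplication by $\omega_A$ or $\omega_B$ maps $\mathcal P_n$ into $\mathcal P_{m-1}$. Since $\omega_Z=\omega_T\omega_A\omega_B$,

$$
\mathcal H_T(p,q)=\mathcal H_Z(\omega_Ap,\ \omega_Bq).
$$

To bound the multiplication maps, expand $p^2/\omega_T=\sum_{t\in T}c_t/(z-t)$. Here $\sum_t|c_t|=\|p\|_T^2$. Then

$$
\begin{aligned}
\|\omega_Ap\|_Z^2
&=\sum_{t\in T}|c_t||R(t)|+\sum_{y\in B}|b_y|\left|\frac{p(y)^2}{\omega_T(y)}\right|\\
&\le\sum_{t\in T}|c_t|\Big(|R(t)|+\sum_{y\in B}\frac{|b_y|}{|y-t|}\Big)
\le J(A,B)\,\|p\|_T^2 .
\end{aligned}
$$

The same estimate holds with $A$ and $B$ exchanged. This proves the inequality.

Now let $(A,B)$ be a neutral partition of $Z\setminus T$, which exists by Lemma 2.1. Let $b$ be the largest modulus of a residue of $R$, and $a$ that of a residue of $1/R$. Neutrality gives $ab\le D^2$.

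Since $R$ vanishes on $A$, the expansion in (10) gives $1\le bS$. Therefore $J(A,B)\le1+2bS\le3bS$. In the same way $J(B,A)\le3aS$. The product is at most $9D^2S^2=9\chi^2$. ∎

### 3.3 Deriving the two-sided bound

Put

$$
K_n=3\chi N\sqrt{2n+2}.
$$

**Theorem 3.1.** Let $Z$ be any set of $N=2m$ distinct complex points, with any partition into halves. For every $f:Z\to\mathbb C$ and every $0\le n<m$,

$$
\frac{\sigma_{n+1}(\mathbb L(f))}{2S}\le E_n(f)\le K_n\,\vartheta\,\sigma_{n+1}(\mathbb L(f)),
\tag{11}
$$

$$
\frac{\sigma_{n+1}(\widetilde{\mathbb L}(f))}{2\|\mathbf Q\|}\le E_n(f)\le K_n\,\sigma_{n+1}(\widetilde{\mathbb L}(f)).
\tag{12}
$$

In particular, (1) holds for every neutral partition.

*Proof.* Let $r=\nu/d$ be admissible in the definition of $E_n$. By (3), $\sigma_{n+1}(\mathbb L(f))\le\|\mathbb L(f-r)\|\le2S\|f-r\|$. Formula (2) also holds with $\widetilde{\mathbb L}$ and $\mathbf Q$ in place of $\mathbb L$ and $\mathcal C$. This gives both lower bounds.

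Lemmas 3.1 and 3.2 give $E_n(f)\le K_n\,\sigma_{n+1}(\mathcal H_Z)$. Both upper bounds now follow from Lemma 2.2. For a neutral partition, $\vartheta\le D$. ∎

**Remark 3.1.** The theorem concerns the best approximant on the sample points. That approximant is not required to be real or stable. We do not claim that the transfer function of the truncated Loewner model attains the bound.

### 3.4 On the cost of a given partition

Define the *distortion* of a partition as the smallest ratio $c_2/c_1$ of positive constants such that

$$
c_1\,\sigma_{n+1}(\mathbb L(f))\le E_n(f)\le c_2\,\sigma_{n+1}(\mathbb L(f))\qquad\text{for all }f\text{ and all }n<m.
\tag{13}
$$

We show that the factor $\vartheta$ in (11) reflects a real loss.

**Lemma 3.3.** For every partition, there is a polynomial $v$ of degree $m-1$, with simple zeros outside $Z$, such that $\|v\|_Z=1$ and

$$
\|\mathbf x(v)\|\,\|\mathbf y(v)\|\ge\vartheta/5 .
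$$

The matrix $\mathbb L(1/v)$ has rank $m-1$, and $\mathbf x(v)$, $\mathbf y(v)$ are its left and right null vectors.

*Proof.* Fix square roots of the numbers $\omega_Z'(z)$. The map $p\mapsto\big(p(z)/\sqrt{\omega_Z'(z)}\big)_{z\in Z}$ is an isometry of $\mathcal P_{m-1}$ onto an $m$-dimensional subspace of $\mathbb C^{2m}$. By (7), the complex conjugate of this subspace is its orthogonal complement. The orthogonal projector $\mathbf P$ onto it therefore satisfies $\mathbf P+\overline{\mathbf P}=\mathbf I$, and its diagonal entries equal $1/2$. So each functional $p\mapsto p(z)/\sqrt{\omega_Z'(z)}$ has norm $1/\sqrt2$.

Choose $i,j$ with $|\alpha_i\beta_j|=\vartheta^2$. Let $v_1,v_2$ be unit vectors at which the functionals for $\mu_i$ and $\lambda_j$ attain their norms in modulus, with phases such that $\langle v_1,v_2\rangle\ge0$. At $v=(v_1+v_2)/\|v_1+v_2\|_Z$, both functionals have modulus at least $1/2$. By (9), $\|\mathbf x(v)\|\|\mathbf y(v)\|\ge\vartheta/4$. A small perturbation gives $v$ the required degree and zeros.

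The rank of $\mathbb L(1/v)$ follows from (5), and is zero when $m=1$. By (7), $\mathcal H_Z[1/v](v,q)=0$ for all $q$. The symmetry of the form and (8) then identify the null vectors. ∎

**Theorem 3.2.** For every partition,

$$
\frac25\,\frac{\vartheta}{D}\;\le\;\text{distortion}\;\le\;6\chi^2N^{3/2}\,\frac{\vartheta}{D}.
$$

By Lemma 2.1, the distortion therefore equals $\kappa(\mathcal C_{\mu,\lambda})^{1/2}$ up to polynomial factors.

*Proof.* The upper bound follows from (11).

For the lower bound, take $v$ from Lemma 3.3 and data $e$ with $\mathcal H_Z[e](v,v)=1$. Put $f_t=1/v+te$ for $t>0$. At $t=0$, both $\mathcal H_Z$ and $\mathbb L$ have rank $m-1$. First order perturbation of their smallest singular values, together with (8), gives

$$
\sigma_m(\mathcal H_Z[f_t])=t+O(t^2),\qquad
\sigma_m(\mathbb L(f_t))=\frac{t}{\|\mathbf x(v)\|\|\mathbf y(v)\|}+O(t^2).
$$

We also have $E_{m-1}(f_t)\ge\sigma_m(\mathcal H_Z[f_t])$. Indeed, $\mathcal H_Z[r]$ is singular for every admissible $r$ by (3) and (8), and $\|\mathcal H_Z[f_t-r]\|\le\|f_t-r\|$. Letting $t\to0$ gives $c_2\ge\vartheta/5$.

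The indicator function of one point has $E_0=1/2$ and $\sigma_1(\mathbb L)\ge1/D$. Hence $c_1\le D/2$. ∎

### 3.5 The case of logarithmically spaced frequencies

For a sweep over many decades, $\chi$ is large. For the scaled matrix, a direct estimate in Lemma 3.2 removes most of this dependence when $n$ is small compared with $m$.

**Theorem 3.3.** Let $Z=\{\pm\mathrm i\,\xi q^j:0\le j<m\}$ with $\xi>0$ and $q>1$. Let the left and right points alternate along the imaginary axis. Then, for all $f$ and all $n<m$,

$$
\tfrac12\,\sigma_{n+1}(\widetilde{\mathbb L})\le E_n(f)\le10N\sqrt{2n+2}\,\Big(m+\frac q{q-1}\Big)\,q^{3n+5}\,\sigma_{n+1}(\widetilde{\mathbb L}).
$$

*Proof.* The lower bound is (12), because $\mathbf Q$ is unitary. For the upper bound, Lemmas 2.2, 3.1 and 3.2 show that it suffices to find, for each $T\ne Z$, a splitting with

$$
J(A,B),\ J(B,A)\le10\Big(m+\frac q{q-1}\Big)q^{3n+5}.
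\tag{14}
$$

The quantity $J$ is invariant under rotation and scaling, so we may take $Z=\{\pm q^j\}$. List $Z\setminus T$ as $z_1<\dots<z_{2\ell}$. Put the points of even index in $A$ and those of odd index in $B$.

We first bound $R$ on the imaginary axis. Fix $s>0$. Put $h=\ln q$ and $\phi(x)=\frac12\ln(e^{2x}+s^2)$. This function is convex, with slope between $0$ and $1$. Write $\phi_k=\phi(\ln|z_k|)$, with indices modulo $2\ell$. Then

$$
\ln|R(\mathrm is)|=\sum_k(-1)^k\phi_k=\frac12\sum_k(-1)^{k+1}(\phi_{k+1}-\phi_k).
$$

The set $Z\setminus T$ consists of at most $2n+4$ maximal runs of consecutive grid points of one sign. Within a run, the differences $\phi_{k+1}-\phi_k$ have one sign, are monotone, and have modulus at most $h$. Their alternating sum thus has modulus at most $h$.

In the cyclic order of $Z$, the values of $\ln|z|$ at neighboring points differ by at most $h$. The passages from one run to the next take at most $|T|+2n+4=4n+6$ such steps in total. Hence $\big|\ln|R(\mathrm is)|\big|\le(3n+5)h$. So $|R(\mathrm is)|$ and its reciprocal are at most $\Omega:=q^{3n+5}$.

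Since $A$ and $B$ alternate, the residues $b_y$ are real and of one sign. Therefore

$$
\sum_{y\in B}\frac{|b_y|\,s}{y^2+s^2}=|\operatorname{Im}R(\mathrm is)|\le\Omega .
$$

Fix $t\in T$. Taking $s=|t|$ gives $\sum_{|y|\le2|t|}|b_y|\le5|t|\Omega$, and every $y\in B$ satisfies $|y-t|\ge|t|(q-1)/q$. For $|y|>2|t|$, taking $s=|y|$ gives $|b_y|\le2|y|\Omega\le4|y-t|\Omega$. Altogether,

$$
J(A,B)\le1+\frac{10q}{q-1}\,\Omega+8m\Omega .
$$

The same argument applies to $1/R$. This proves (14). ∎

## 4 Consequences for the sensitivity of the poles

After an affine change of variable, we assume in this section that $Z$ lies in the closed unit disc and that $D\ge1$. Then $1/2\le S\le\chi$.

Fix $1\le n\le m$. Let $\mathcal S_n$ be the set of strictly proper rational functions of degree exactly $n$ with no pole in $Z$. Put

$$
G=12SK_{n-1}\vartheta,\qquad M=11SG .
$$

For a neutral partition, $G\le36\chi^2N\sqrt{2n}$ and $M\le396\chi^3N\sqrt{2n}$.

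The link with Section 3 is the identity

$$
\mathbb P_f(\zeta):=\mathbb L_s(f)-\zeta\mathbb L(f)=\mathbb L\big((z-\zeta)f\big).
$$

By (3), it gives

$$
\|\mathbb P_f(\zeta)\|\le2S(1+|\zeta|)\|f\|.
\tag{15}
$$

### 4.1 Structured and unstructured pseudospectra

**Definition 4.1.** The unstructured and structured backward errors of $\zeta\in\mathbb C\setminus Z$ as a pole are

$$
\varepsilon_u(f,\zeta)=\frac{\sigma_n(\mathbb P_f(\zeta))}{1+|\zeta|},\qquad
\varepsilon_s(f,\zeta)=\inf\{\|f-H\|:\ H\in\mathcal S_n\text{ has a pole at }\zeta\}.
$$

The first is the size of the smallest perturbations of $\mathbb L$ and $\mathbb L_s$ that bring the rank of the pencil at $\zeta$ below $n$. It extends continuously to the Riemann sphere. For $n=m$, its sublevel sets are the pseudospectra studied in [6]. The sublevel sets of the second consist of the poles of all systems of order $n$ that fit the data to a given accuracy.

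**Theorem 4.1.** For all data $f$ and all $\zeta\in\mathbb C\setminus Z$,

$$
\frac{\varepsilon_u(f,\zeta)}{2S}\le\varepsilon_s(f,\zeta)\le G\,\varepsilon_u(f,\zeta).
$$

*Proof.* If $H\in\mathcal S_n$ has a pole at $\zeta$, then $(z-\zeta)H$ is a quotient of polynomials in $\mathcal P_{n-1}$. By (3), $\mathbb P_H(\zeta)$ has rank less than $n$. Applying (15) to $f-H$ gives the lower bound.

For the upper bound, let $E>K_{n-1}\vartheta\,\sigma_n(\mathbb P_f(\zeta))$. By Theorem 3.1, there is a quotient $g$ of polynomials in $\mathcal P_{n-1}$ with $\|(z-\zeta)f-g\|\le E$. Let $z_0$ be a point of $Z$ nearest to $\zeta$. Add a constant to $g$ so that the error vanishes at $z_0$. The error elsewhere is then at most $2E$.

Every other $z\in Z$ satisfies $|z-\zeta|\ge\delta/2\ge1/(2S)$. Hence

$$
1+|\zeta|\le2+|z-\zeta|\le6S|z-\zeta| .
$$

It follows that $\|f-g/(z-\zeta)\|\le12SE/(1+|\zeta|)$. After an arbitrarily small change in the coefficients of $g$, the function $g/(z-\zeta)$ lies in $\mathcal S_n$ and has a pole at $\zeta$. Now let $E$ decrease to its lower limit. ∎

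### 4.2 The truncated pencil in the case of noisy and redundant data

We use the usual truncation. Let $\mathbf Y$ contain $n$ leading left singular vectors of $[\,\mathbb L\ \ \mathbb L_s\,]$. Let $\mathbf X$ contain $n$ leading right singular vectors of the matrix obtained by stacking $\mathbb L$ on $\mathbb L_s$. The truncated pencil is $\mathbf Y^*\mathbb P_f(\zeta)\mathbf X$.

For $H\in\mathcal S_n$, the uncertainty that noise of size $t$ leaves in the poles is

$$
r_H(t)=\sup\big\{\operatorname{dist}(\zeta,\text{poles of }H):\ \zeta\text{ is a pole of some }\widetilde H\in\mathcal S_n\text{ with }\|\widetilde H-H\|\le t\big\}.
$$

**Theorem 4.2.** Let $H\in\mathcal S_n$, $\varepsilon>0$ and $\|f-H\|\le\varepsilon$.

1. Each eigenvalue $\zeta\in\mathbb C\setminus Z$ of the truncated pencil is a pole of some $H_\zeta\in\mathcal S_n$ with $\|f-H_\zeta\|\le M\varepsilon$.
2. If $r_H(M\varepsilon)<\infty$, the truncated pencil is regular and has $n$ finite eigenvalues $\hat\pi_i$. They can be matched with the poles $\pi_i$ of $H$, counted with multiplicity, so that
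$$
\max_i|\hat\pi_i-\pi_i|\le(2n-1)\,r_H(M\varepsilon).
$$
3. For any method that returns $n$ poles from the data, the worst matching error is at least $r_H(2\varepsilon)/2$. The worst case is taken over all $\widetilde H\in\mathcal S_n$ with $\|\widetilde H-H\|\le2\varepsilon$ and all data within $\varepsilon$ of $\widetilde H$.

*Proof.* For the exact data $H$, both block matrices have rank at most $n$, by (4). For the data $f$, their $(n+1)$st singular values are therefore at most $2\sqrt2\,S\varepsilon$, by (3). So $(\mathbf I-\mathbf Y\mathbf Y^*)\mathbb P_f(\zeta)$ and $\mathbb P_f(\zeta)(\mathbf I-\mathbf X\mathbf X^*)$ both have norm at most $2\sqrt2\,S\varepsilon(1+|\zeta|)$. This gives

$$
\|\mathbb P_f(\zeta)-\mathbf Y\mathbf Y^*\mathbb P_f(\zeta)\mathbf X\mathbf X^*\|\le6S\varepsilon(1+|\zeta|).
\tag{16}
$$

At an eigenvalue, the second matrix has rank less than $n$. Hence $\varepsilon_u(f,\zeta)\le6S\varepsilon$, and Theorem 4.1 gives $\varepsilon_s(f,\zeta)<M\varepsilon$. This proves part 1.

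For part 2, keep $\mathbf X$ and $\mathbf Y$ fixed and consider the pencils

$$
\widehat{\mathbb P}_t(\zeta)=\mathbf Y^*\,\mathbb P_{H+t(f-H)}(\zeta)\,\mathbf X,\qquad0\le t\le1 .
$$

By (16) and two uses of (15), $\mathbf Y\widehat{\mathbb P}_t(\zeta)\mathbf X^*$ is within $10S\varepsilon(1+|\zeta|)$ of $\mathbb P_H(\zeta)$. So if $\widehat{\mathbb P}_t(\zeta)$ is singular, then $\varepsilon_u(H,\zeta)\le10S\varepsilon$. The same holds at $\zeta=\infty$ if the leading coefficient of $\widehat{\mathbb P}_t$ is singular.

In either case, all $\zeta'\in\mathbb C\setminus Z$ close enough to $\zeta$ satisfy $\varepsilon_s(H,\zeta')<M\varepsilon$, by continuity and Theorem 4.1. They therefore lie within $r=r_H(M\varepsilon)$ of a pole of $H$. It follows that the leading coefficient is invertible for every $t$, and that all eigenvalues lie in the union of the closed discs of radius $r$ around the poles.

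By (4), the eigenvalues at $t=0$ are those of $\mathbf A$, that is, the poles of $H$. As $t$ increases they move continuously, so each stays in its connected component of the union. A component consists of at most $n$ discs, and its points are within $(2n-1)r$ of each of its centers. This proves part 2.

For part 3, the data $(H+\widetilde H)/2$ are within $\varepsilon$ of both systems. For one of the two, the error of the method is at least half the matching distance between their poles. That distance is at least the distance from any pole of $\widetilde H$ to the poles of $H$. Take the supremum over $\widetilde H$. ∎

### 4.3 Comparing the sensitivities $\rho$ and $\eta$

Let $H=\sum_i\gamma_i/(z-\pi_i)\in\mathcal S_n$ have simple poles. As in [17], put $\mathbf p_i=(\mathcal C_{\mu,\pi}^T)^+\mathbf e_i$ and $\mathbf q_i=(\mathcal C_{\lambda,\pi}^T)^+\mathbf e_i$. We use the two sensitivities of [17] in absolute form, with data errors measured in the maximum norm:

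$$
\rho_i=(1+|\pi_i|)\frac{\|\mathbf p_i\|\|\mathbf q_i\|}{|\gamma_i|},\qquad
\eta_i=\max_{\|e\|\le1}\frac{|\mathbf p_i^T\,\mathbb P_e(\pi_i)\,\mathbf q_i|}{|\gamma_i|}.
$$

We compare them with the condition number of the problem itself,

$$
\eta_i^*=\limsup_{\widetilde H\in\mathcal S_n,\ \|\widetilde H-H\|\to0}\frac{|\tilde\pi_i-\pi_i|}{\|\widetilde H-H\|},
$$

where $\tilde\pi_i$ is the pole of $\widetilde H$ nearest to $\pi_i$. No method that is exact on $\mathcal S_n$ has a smaller sensitivity.

**Theorem 4.3.** For every partition, every $n\le m$ and every $H\in\mathcal S_n$ with simple poles,

$$
\eta_i^*\le\eta_i\le2S\rho_i\le2SG\,\eta_i^* .
$$

For every partition, there is also a system in $\mathcal S_m$ with simple poles for which $\rho_1\ge(\vartheta/5)\,\eta_1$.

*Proof.* Consider the $n\times n$ pencil $\mathcal C_{\mu,\pi}^+\,\mathbb P_f(\zeta)\,(\mathcal C_{\lambda,\pi}^T)^+$. By (5), it equals $\boldsymbol\Gamma(\zeta\mathbf I-\boldsymbol\Pi)$ at $f=H$. For $f$ near $H$, it has one eigenvalue near each $\pi_i$, which depends analytically on $f$. The derivative at $H$ in the direction $e$ is $-\mathbf p_i^T\mathbb P_e(\pi_i)\mathbf q_i/\gamma_i$. If $f=\widetilde H\in\mathcal S_n$, these eigenvalues are the poles of $\widetilde H$, by (4). Hence $\eta_i^*\le\eta_i$. The inequality $\eta_i\le2S\rho_i$ follows from (15).

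For $\zeta$ not a pole, (5) also gives

$$
\mathbb P_H(\zeta)^+=\sum_k\frac{\mathbf q_k\mathbf p_k^T}{\gamma_k(\zeta-\pi_k)} .
$$

Thus $\varepsilon_u(H,\zeta)=(1+o(1))|\zeta-\pi_i|/\rho_i$ as $\zeta\to\pi_i$. By Theorem 4.1, there is $\widetilde H\in\mathcal S_n$ with a pole at $\zeta$ and

$$
\|\widetilde H-H\|\le(1+o(1))\,G\,|\zeta-\pi_i|/\rho_i .
$$

By the first paragraph, $\zeta$ is the only pole of $\widetilde H$ near $\pi_i$. Hence $\eta_i^*\ge\rho_i/G$.

For the last claim, take $v$ from Lemma 3.3 and put $H=1/((z-\pi_1)v)$, where $\pi_1\notin Z$ and $v(\pi_1)\neq0$. Then $\mathbb P_H(\pi_1)=\mathbb L(1/v)$, so $\mathbf p_1$ and $\mathbf q_1$ are multiples of $\mathbf x(v)$ and $\mathbf y(v)$. By (8),

$$
\frac{\eta_1}{\rho_1}=\max_{\|e\|\le1}\frac{|\mathcal H_Z[(z-\pi_1)e](v,v)|}{(1+|\pi_1|)\,\|\mathbf x(v)\|\|\mathbf y(v)\|}\le\frac5\vartheta .
$$

∎

## 5 Examples

### 5.1 Example 1: equispaced points

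Take $2m$ real points with spacing $h$. The alternating partition is neutral, so its distortion is polynomial in $N$.

Now take the first $m$ points as left points. At the outermost left point,

$$
|\alpha_1|=h\,m\binom{2m-1}{m}\ge4^{m-1}h,
$$

and the outermost right point gives the same value of $|\beta_j|$. By Theorem 3.2, the distortion is at least $2\cdot4^{m-1}/(5N)$.

The two settings of [17, Section 5.2] are these partitions with $m=10$ and $h=1/2$. They have

$$
\vartheta=\frac12\cdot\frac{19!!}{18!!}\approx1.76
\qquad\text{and}\qquad
\vartheta=\frac12\cdot\frac{17!}{7!\,7!\,2!}\approx3.5\cdot10^6 .
$$

These numbers use no information about the system. For comparison, the relative sensitivities $\rho$ reported there differ between the two settings by factors of about $10^5$ to $5\cdot10^5$.

### 5.2 Example 2: conjugate pairs

To obtain real models, one usually keeps conjugate points together. Let $0<\xi_1<\dots<\xi_m$ with $m$ even. Take $\pm\mathrm i\xi_k$ as left points for odd $k$ and as right points for even $k$.

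In the variable $z^2$, the two sets alternate. Passing from a residue in $z^2$ to a residue in $z$ divides it by $2z$. So Lemma 2.1 gives

$$
\vartheta^2\le\max_{k,l}\frac{(\xi_k^2-\xi_l^2)^2}{4\xi_k\xi_l}\le\frac{\xi_m^3}{4\xi_1}.
$$

Since $D=2\xi_m$ and $\delta\le2\xi_1$, this yields $\vartheta/D\le\frac14\sqrt{D/\delta}$. Hence (11) and the bounds of Section 4 hold with polynomial constants for this customary partition too.

### 5.3 Example 3: the geometry cannot be ignored

Let $Z=\{0,\epsilon,1,1+\epsilon\}$ with $0<\epsilon<1$. Take first $\mu=(0,1)$ and $\lambda=(\epsilon,1+\epsilon)$. Then $\mathbf Q$ is orthogonal and $|\mathbf Q_{12}|=|\mathbf Q_{21}|=\epsilon$. Consider the quotient $E_0E_1/|\det\widetilde{\mathbb L}|$ for two data sets.

- For the indicator of $\mu$, we have $\widetilde{\mathbb L}=\mathbf Q$ and $E_1\le E_0=1/2$. The quotient is at most $1/4$.
- For the indicator of $\{1,1+\epsilon\}$, both singular values of $\widetilde{\mathbb L}$ equal $\epsilon$. Here $E_0=1/2$, and $E_1\ge\epsilon/2$ by (12). The quotient is at least $1/(4\epsilon)$.

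By (8), changing the partition multiplies the determinant by a constant independent of the data. So does multiplication on either side by a fixed invertible matrix. For any matrix obtained in this way, (13) implies $c_1^2|\det|\le E_0E_1\le c_2^2|\det|$. Therefore $c_2/c_1\ge\epsilon^{-1/2}$. No partition and scaling that are independent of the data can give a distortion bounded in terms of $N$ alone.

## 6 Conclusion

For scalar data on an even number of distinct points, a partition computed from the points alone makes the Loewner singular values equivalent, up to polynomial factors, to the best rational approximation errors at all degrees below $m$. The worst-case loss of any other partition into halves is governed by the Cauchy matrix of the left and right points. With a neutral partition, the pencil also reflects the uncertainty of the poles to within polynomial factors, including for redundant data and multiple poles.

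The exponents in these factors have not been optimized. Matrix-valued data and derivative data are not covered. We have also taken the sample points as given, so the question of where to place them is not addressed here.
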